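\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\LG}{\mathcal L_G}
\newcommand{\zs}{\zeta^\star}
\newcommand{\zh}{\widehat\zeta}

\title{Curvature Along a Segment: A Short Proof of the Guarantees for Decentralized Expert Referral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{EdgeDRM}, introduced by Ma, Wang, and Zhang, passes a query between neighboring clients of a federated network using density ratios fitted by stochastic gradient descent.
Its main guarantee is that, after $R$ updates on $N$ observations, the coefficients have error $O_p(N^{-1/2}+R^{-1/2})$ and are asymptotically normal when $R/N\to\infty$.
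We prove this theorem in about one page, with no additional assumption.
The argument evaluates one mean-value identity at the true coefficients and at the iterates.
It needs no analysis of the population risk, no uniform law of large numbers, and no preliminary consistency theorem, and it puts no argmin or fixed-point theorem in their place.
We also shorten the proof of the accompanying bound on referral gains.
\end{abstract}

\section{Introduction}

In decentralized federated learning, clients with different data distributions communicate only along the edges of a graph.
The client that receives a query may therefore be several edges away from the client whose data match it best.
\citet{ma2026} proposed \texttt{EdgeDRM} to move such a query through a limited number of local referrals.
The method fits a density-ratio model by stochastic gradient descent (SGD) and then climbs the fitted density ratios greedily.
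Their Theorem~1 gives the rate and limit distribution of the fitted coefficients, and their Theorem~2 turns the rate into a lower bound on the gain from referral.

The original proof of the estimation theorem follows the traditional order of $M$-estimation.
It identifies the population minimizer through a Kullback--Leibler decomposition, invokes uniform laws for the objective and its Hessian, deduces consistency, and then expands the score.
A recursion for the SGD error is solved afterwards by induction.
Only the score expansion and the recursion affect the final answer, which suggests the question: \emph{can the score expansion supply its own justification?}

Earlier work offers other ways around the traditional consistency argument.
Convexity methods use a pointwise-to-uniform lemma and a comparison of minimizers \citep{hjort1993}.
Local methods first trap the minimizer in a small ball \citep{fahrmeir1985,zhang2013}, or construct it there by a fixed-point theorem \citep{kuchibhotla2018}, and then expand the score.
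Our argument is a reduced form of the local method.
Appendix~\ref{app:related} makes the comparison and records what we borrow.

Two points need care.
First, the region on which curvature is assumed contains the empirical minimizer $\zh$ and the iterates, but it need not contain the true vector $\zs$.
The usual strong-convexity bound on $\|\zh-\zs\|$ is thus unavailable.
Second, the contraction factors of SGD tend to one.
We treat both points by writing the gradient at $\zeta$ as $A(\zeta)(\zeta-\zh)$, where $A(\zeta)$ is the average Hessian on the segment from $\zh$ to $\zeta$.
This note makes three simplifications:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item At $\zeta=\zs$, the part of the segment nearest $\zs$ has enough curvature to force the whole segment to be short.
This one inequality replaces the identification and consistency arguments.
Values of the objective are never used.
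\item At the iterates, the error multiplied by time is a random walk interleaved with contractions.
Its second moment grows by at most a constant per update, so the recursion is solved by summing.
\item For referral, we let the route run past its budget.
All conclusions then follow by truncating this one route.
\end{itemize}

\section{Setting, models, and graph objective}
\label{sec:setting}

\textbf{Setting.}
The model and algorithms in Sections~\ref{sec:setting} and~\ref{sec:algorithms} are those of \citet{ma2026}.
Let $G=(V,E)$ be a fixed connected graph on $V=\{1,\ldots,m\}$, $m\ge2$, with neighborhoods $\mathcal N(i)$.
Client $i$ holds $n_i$ observations $O_{i1},\ldots,O_{in_i}$ distributed as $O=(X,Y)\sim P_i$, where $Y\in\{1,\ldots,K\}$.
All observations are independent.
Write $\E_i$ for expectation under $P_i$, and put $N=\sum_in_i$ and $\rho_i=n_i/N$.
A common encoder, fixed independently of these data, gives the finite-dimensional representation $Z=g_\theta(X)$.

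\textbf{Models.}
Label probabilities and density ratios are parameterized as
\[
p_{ik}(z;\zeta)=\frac{\exp(\alpha_{ik}+\beta_{ik}^\top z)}{\sum_{l=1}^K\exp(\alpha_{il}+\beta_{il}^\top z)},
\qquad
\varphi_i(z;\zeta)=\exp(b_i+\vartheta_i^\top z).
\]
The normalizations $\sum_k(\alpha_{ik},\beta_{ik})=0$ and $(b_1,\vartheta_1)=0$ define a linear space of coefficients, and $\zeta\in\mathbb R^d$ denotes orthonormal coordinates on it.
All derivatives are in $\zeta$, and $\|\cdot\|$ is the Euclidean or operator norm.
The true vector $\zs$ satisfies, with $F=P_1^Z$,
\begin{equation}
\label{eq:model}
P_i(Y=k\mid X)=p_{ik}(Z;\zs),
\qquad
dP_i^Z=\varphi_i(\,\cdot\,;\zs)\,dF .
\end{equation}

\textbf{Graph objective.}
For a fixed $\lambda\in(0,1)$, the training objective is $\LG(\zeta)=\sum_in_i^{-1}\sum_{l=1}^{n_i}\ell_i(O_{il};\zeta)$, where
\begin{equation}
\label{eq:loss}
\ell_i(O;\zeta)=-\frac\lambda m\log p_{iY}(Z;\zeta)
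+\frac{1-\lambda}{2|E|}\sum_{j\in\mathcal N(i)}\log\Bigl\{1+\frac{\varphi_j(Z;\zeta)}{\varphi_i(Z;\zeta)}\Bigr\}.
\end{equation}
Each term is a positive multiple of a log-sum-exp of linear forms in $\zeta$.
Hence $\LG$ is smooth and $\nabla^2\LG\succeq0$ on all of $\mathbb R^d$.

\section{Coefficient Fitting and Budgeted Referral}
\label{sec:algorithms}

\textbf{Coefficient fitting.}
Fix $0<\mu\le1$ and, as in Appendix~C.1 of \citet{ma2026}, an offset $r_0\ge2/\mu^2$.
The SGD iterates are
\begin{equation}
\label{eq:sgd}
\zeta^{(r+1)}=\zeta^{(r)}-\eta_r\{\nabla\LG(\zeta^{(r)})+\xi_r\},
\qquad \eta_r=\frac2{\mu(r+r_0)},
\qquad \E[\xi_r\mid\mathcal F_r]=0.
\end{equation}
Here $\xi_r$ is the mini-batch noise, and $\mathcal F_r$ records the data, the initialization, and the first $r$ updates.

\textbf{Budgeted referral.}
Fix a query $x$ with finite $g_\theta(x)$.
The true and fitted potentials of client $i$ are
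\[
h_i=\log\{\rho_i\varphi_i(g_\theta(x);\zs)\},
\qquad
\widehat h_i=\log\{\rho_i\varphi_i(g_\theta(x);\zeta^{(R)})\},
\]
and the corresponding comparisons are $\Delta_{ij}=h_j-h_i$ and $\widehat\Delta_{ij}=\widehat h_j-\widehat h_i$.
The route starts at a client $s$, with a threshold $\eta\ge0$ and a budget $L\in\mathbb N_0$.
From its current client $i$, it moves to an unvisited neighbor $j$ maximizing $\widehat\Delta_{ij}$, provided that $\widehat\Delta_{ij}>\eta$.
It stops when no such move exists or when $L$ moves have been made.
Let $T$ be the number of moves, $\widehat s_T$ the last client, and $\Gamma_L=h_{\widehat s_T}-h_s$ the gain.

\section{Theoretical Results}

The two theorems below are Theorems~1 and~2 of \citet{ma2026}.
Appendix~\ref{app:proofs} contains their complete proofs.

\subsection{How close is the SGD output to the true coefficients?}

\begin{assumption}[Statistical conditions]
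\label{ass:stat}
The model \eqref{eq:model} holds and $\rho_i\to\rho_i^*>0$.
Under $P_i$, the score $S_i=\nabla\ell_i(O;\zs)$ is square integrable, and the supremum of $\|\nabla^2\ell_i(O;\zeta)\|$ over some ball around $\zs$ is integrable.
The matrix $H_G=\sum_i\E_i\nabla^2\ell_i(O;\zs)$ is positive definite.
\end{assumption}

\begin{assumption}[Optimization conditions]
\label{ass:opt}
The data and initialization determine a point $\zh$ and a convex set $\mathcal K_N$.
With $\mathcal C_r$ denoting the event $\{\zeta^{(0)},\ldots,\zeta^{(r)}\in\mathcal K_N\}\in\mathcal F_r$, the following hold for constants $\mu,\sigma$ that do not depend on $N$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item on $\mathcal C_0$, we have $\zh\in\mathcal K_N$, $\nabla\LG(\zh)=0$, and $\mu I\preceq\nabla^2\LG\preceq\mu^{-1}I$ throughout $\mathcal K_N$;
\item on $\mathcal C_r$, we have $\E[\|\xi_r\|^2\mid\mathcal F_r]\le\sigma^2$;
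\item $\zeta^{(0)}-\zh=O_p(1)$ and $\Pr(\mathcal C_R)\to1$.
\end{enumerate}
\end{assumption}

All of these conditions are among those of \citet[Appendix~C.1]{ma2026}.
Their optimization conditions are imposed on an $\mathcal F_0$-measurable event of probability tending to one, and we take $\mathcal K_N=\varnothing$ outside that event.
Their envelope conditions permit differentiation under the expectation, so $H_G$ is their population Hessian.

\begin{theorem}
\label{thm:estimation}
Under Assumptions~\ref{ass:stat} and~\ref{ass:opt}, as $N,R\to\infty$,
\[
\|\zeta^{(R)}-\zs\|=O_p(N^{-1/2}+R^{-1/2}).
\]
If also $R/N\to\infty$, then $\sqrt N(\zeta^{(R)}-\zs)\xrightarrow{d}\mathcal N(0,\Sigma_G)$, where
\[
\Sigma_G=H_G^{-1}J_GH_G^{-1},
\qquad
J_G=\sum_i(\rho_i^*)^{-1}\operatorname{Var}_i(S_i).
\]
\end{theorem}

\subsection{What does a budgeted route gain?}

\textbf{Local improvement.}
The structural hypothesis is that, for some $\gamma>0$,
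\begin{equation}
\label{eq:ascent}
\max_{j\in\mathcal N(i)}\Delta_{ij}\ge\gamma
\quad\text{for every client $i$ that does not maximize $h$.}
\end{equation}

\textbf{Ascent depth.}
Given $\epsilon\ge0$, call a step from $i$ to $j\in\mathcal N(i)$ \emph{admissible} if $\Delta_{ij}>0$ and $\Delta_{ij}\ge\max_{k\in\mathcal N(i)}\Delta_{ik}-2\epsilon$.
Let $H_\epsilon\le m-1$ be the largest number of consecutive admissible steps that can be taken from $s$.

\begin{theorem}
\label{thm:referral}
Under Assumptions~\ref{ass:stat} and~\ref{ass:opt}, each $\delta\in(0,1)$ admits a constant $C_\delta>0$, not depending on $N$ or $R$, with the following property.
Put $\epsilon=C_\delta(N^{-1/2}+R^{-1/2})$, and assume \eqref{eq:ascent}, $\eta\ge\epsilon$, and $\gamma>\eta+\epsilon$.
Once $N$ and $R$ are large enough, there is an event of probability at least $1-\delta$ on which, for every budget $L$,
\[
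T\le\min\{L,H_\epsilon\},
\qquad
\Gamma_L\ge(\gamma-2\epsilon)\min\{L,H_\epsilon\},
\]
and $\widehat s_T$ maximizes $h$ if $L\ge H_\epsilon$.
\end{theorem}

\section{Conclusion and Limitations}

The estimation guarantee for \texttt{EdgeDRM} follows from one mean-value identity together with the ordinary law of large numbers and central limit theorem, both applied only at $\zs$.
The graph enters this proof through a single cancellation between the two ends of each edge.

Our contribution concerns the proofs, and the theorems keep their original scope.
In particular, the encoder is common to all clients and independent of the fitting data, and containment of the iterates in the curvature region remains an assumption.

\begin{thebibliography}{10}

\bibitem[Ma et~al.(2026)]{ma2026}
Y.~Ma, C.~Wang, and Q.~Zhang.
Learning to refer: Inference-time collaboration in decentralized federated learning.
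arXiv:2610.26800, 2026.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Preprint, 1993. arXiv:1107.3806.

\bibitem[Fahrmeir and Kaufmann(1985)]{fahrmeir1985}
L.~Fahrmeir and H.~Kaufmann.
Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models.
\emph{Annals of Statistics}, 13(1):342--368, 1985.

\bibitem[Zhang et~al.(2013)]{zhang2013}
Y.~Zhang, J.~C. Duchi, and M.~J. Wainwright.
Communication-efficient algorithms for statistical optimization.
\emph{Journal of Machine Learning Research}, 14, 2013. arXiv:1209.4129.

\bibitem[Kuchibhotla(2018)]{kuchibhotla2018}
A.~K. Kuchibhotla.
Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172, 2018.

\bibitem[Wang et~al.(2026)]{wang2026}
Z.~Wang, X.~Zhang, X.~Zhang, Y.~Liu, and Q.~Zhang.
Beyond aggregation: Guiding clients in heterogeneous federated learning.
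In \emph{ICLR}, 2026. arXiv:2509.23049.

\bibitem[Prentice and Pyke(1979)]{prentice1979}
R.~L. Prentice and R.~Pyke.
Logistic disease incidence models and case-control studies.
\emph{Biometrika}, 66(3):403--411, 1979.

\bibitem[Spokoiny(2025)]{spokoiny2025}
V.~Spokoiny.
Sharp bounds in perturbed smooth optimization.
arXiv:2505.02002, 2025.

\bibitem[Rakhlin et~al.(2012)]{rakhlin2012}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Making gradient descent optimal for strongly convex stochastic optimization.
In \emph{ICML}, 2012. arXiv:1109.5647.

\bibitem[Lacoste-Julien et~al.(2012)]{lacoste2012}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach.
A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method.
arXiv:1212.2002, 2012.

\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Density-ratio routing.}
\citet{wang2026} use a density-ratio model to route queries from a central server, and \citet{ma2026} develop the decentralized version.
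The latter paper contains the only earlier proofs of Theorems~\ref{thm:estimation} and~\ref{thm:referral} that we know.
From it we keep the split into statistical and optimization errors, the averaged Hessian, the clientwise central limit theorem, the restriction to $\mathcal C_r$, and the $2\epsilon$ comparison for a greedy step.
The cancellation of the clients' score means also appears there, and is familiar from case-control logistic regression \citep{prentice1979}.

\paragraph{Convex $M$-estimation.}
That convexity can deliver consistency and normality together is the theme of \citet{hjort1993}.
Their method would start here from a pointwise quadratic expansion of $\LG$, obtained from a Hessian estimate such as \eqref{eq:hessian} below.
It would then need their two lemmas, on uniform convergence of convex functions and on nearness of minimizers.
The method of \citet[Theorem~2.1]{kuchibhotla2018} would start from the same estimate and construct a root by Banach's fixed-point theorem, after which one identifies the root with $\zh$ and expands the score.
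In our proof, only the one-line inequality \eqref{eq:segment} stands between \eqref{eq:hessian} and Slutsky's lemma.
The principle behind that inequality is classical: local curvature and a small gradient confine the minimizer of a convex function \citep{fahrmeir1985,zhang2013,spokoiny2025}.
The saving comes from reading it off the score expansion, which is needed in any case.

\paragraph{Rates for SGD.}
The induction used by \citet{ma2026} is of the kind found in \citet{rakhlin2012}.
\citet{lacoste2012} observed that, for step sizes $2/\{\mu(r+1)\}$, weighting by time makes the bounds telescope.
Step~3 below applies their idea to the error vector.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:estimation}}

\begin{proof}
On $\mathcal C_0$, whose probability tends to one, $\nabla\LG(\zh)=0$ gives for every $\zeta\in\mathbb R^d$
\begin{equation}
\label{eq:identity}
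\nabla\LG(\zeta)=A(\zeta)(\zeta-\zh),
\qquad
A(\zeta)=\int_0^1\nabla^2\LG\bigl(\zh+t(\zeta-\zh)\bigr)\,dt .
\end{equation}

\textbf{Step 1: The score at $\zs$.}
By \eqref{eq:model}, the label part of $S_i$ has conditional mean $-(\lambda/m)\nabla\sum_kp_{ik}=0$ given $Z$.
Differentiating the rest of \eqref{eq:loss} at $\zs$ and using $dP_i^Z=\varphi_i\,dF$, we get
\[
\sum_i\E_iS_i
=\frac{1-\lambda}{2|E|}\int\sum_i\sum_{j\in\mathcal N(i)}
\frac{\varphi_i\varphi_j}{\varphi_i+\varphi_j}\,\nabla\log\frac{\varphi_j}{\varphi_i}\;dF=0,
\]
because the terms $(i,j)$ and $(j,i)$ cancel.
Thus $U_N=\nabla\LG(\zs)$ is a sum of $m$ independent centered sample means, and the central limit theorem gives $\sqrt N\,U_N\xrightarrow{d}\mathcal N(0,J_G)$.

\textbf{Step 2: The identity at $\zs$.}
Let $B_N$ be the closed ball of radius $N^{-1/4}$ around $\zs$, and put $D_N=\sup_{\zeta\in B_N}\|\nabla^2\LG(\zeta)-H_G\|$.
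Then
\begin{equation}
\label{eq:hessian}
\E D_N\le\E\|\nabla^2\LG(\zs)-H_G\|
+\sum_i\E_i\sup_{\zeta\in B_N}\|\nabla^2\ell_i(O;\zeta)-\nabla^2\ell_i(O;\zs)\|\longrightarrow0,
\end{equation}
by the $L^1$ law of large numbers for the first term and dominated convergence for the second.

Let $2c>0$ be the smallest eigenvalue of $H_G$, and put $u=\zs-\zh$, so that \eqref{eq:identity} reads $U_N=A(\zs)u$.
On $\mathcal C_0\cap\{D_N\le c\}$, the Hessian is at least $cI$ on the part of the segment $[\zs,\zh]$ inside $B_N$ and is positive semidefinite on the rest.
That part has length $\min\{\|u\|,N^{-1/4}\}$, so either $u=0$ or
\begin{equation}
\label{eq:segment}
\|U_N\|\ \ge\ \frac{u^\top A(\zs)u}{\|u\|}\ \ge\ c\min\{\|u\|,N^{-1/4}\}.
\end{equation}
Since $U_N=O_p(N^{-1/2})$, we have $\|u\|<N^{-1/4}$ with probability tending to one.
The whole segment then lies in $B_N$, and $\|A(\zs)-H_G\|\le D_N$.
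Hence $A(\zs)\to H_G$ in probability, and Slutsky's lemma applied to $u=A(\zs)^{-1}U_N$ yields
\begin{equation}
\label{eq:stat}
\sqrt N(\zh-\zs)\xrightarrow{d}\mathcal N(0,\Sigma_G).
\end{equation}

\textbf{Step 3: The identity at the iterates.}
Put $W_r=(r+r_0-1)(\zeta^{(r)}-\zh)$.
On $\mathcal C_r$, subtracting $\zh$ in \eqref{eq:sgd}, multiplying by $r+r_0$, and using \eqref{eq:identity} gives
\[
W_{r+1}=M_rW_r-\frac2\mu\,\xi_r,
\qquad
M_r=\frac{(r+r_0)I-(2/\mu)A(\zeta^{(r)})}{r+r_0-1}.
\]
On this event the segment $[\zh,\zeta^{(r)}]$ lies in $\mathcal K_N$, so $2I\preceq(2/\mu)A(\zeta^{(r)})\preceq r_0I$ and therefore $0\preceq M_r\preceq I$.
Let $v_r=\E[\|W_r\|^2\mathbf 1_{\mathcal C_r}\mid\mathcal F_0]$.
We have $\mathcal C_{r+1}\subseteq\mathcal C_r$, and the cross term vanishes in expectation because $\mathbf 1_{\mathcal C_r}M_rW_r$ is $\mathcal F_r$-measurable.
Thus
\[
v_{r+1}\le v_r+4\sigma^2/\mu^2,
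\qquad\text{and so}\qquad
v_R\le\|W_0\|^2+4R\sigma^2/\mu^2=O_p(R).
\]
Markov's inequality given $\mathcal F_0$ and $\Pr(\mathcal C_R)\to1$ show that $W_R=O_p(R^{1/2})$, that is,
\begin{equation}
\label{eq:opt}
\zeta^{(R)}-\zh=O_p(R^{-1/2}).
\end{equation}
Together, \eqref{eq:stat} and \eqref{eq:opt} give the rate.
When $R/N\to\infty$, the error in \eqref{eq:opt} is $o_p(N^{-1/2})$, so $\zeta^{(R)}$ inherits the limit \eqref{eq:stat}.
\end{proof}

\textbf{Smaller offsets.}
The theorem also holds for any fixed $r_0>0$.
On $\mathcal C_r$, \eqref{eq:identity} gives $\|\zeta^{(r+1)}-\zh\|\le(1+\eta_r/\mu)\|\zeta^{(r)}-\zh\|+\eta_r\|\xi_r\|$.
The error at the fixed time $k=\lceil2/\mu^2\rceil$ is therefore $O_p(1)$, and Step~3 applies from that time on, with offset $r_0+k$ and with $\mathcal F_k$ in place of $\mathcal F_0$.

\subsection{Proof of Theorem~\ref{thm:referral}}

\begin{proof}
Each $\widehat\Delta_{ij}-\Delta_{ij}$ is a fixed linear form in $\zeta^{(R)}-\zs$.
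By Theorem~\ref{thm:estimation}, we can choose $C_\delta$ so that $\max_{i,j}|\widehat\Delta_{ij}-\Delta_{ij}|\le\epsilon$ with probability at least $1-\delta$ for all large $N,R$.
We argue on this event.

\textbf{Step 1: The route without a budget.}
Let the route continue past its budget until no move is available, and let $T_\infty$ be its total number of moves.
Every move raises $\widehat h$, so comparisons with previously visited clients are negative, and excluding those clients changes no decision.
A move from $i$ to $j$ thus maximizes $\widehat\Delta_{ij}$ over all of $\mathcal N(i)$ and has $\widehat\Delta_{ij}>\eta\ge\epsilon$, which makes it admissible.
Hence $T_\infty\le H_\epsilon$.
This route ends at a maximizer of $h$, since at any other client \eqref{eq:ascent} supplies a fitted comparison of at least $\gamma-\epsilon>\eta$.

\textbf{Step 2: Truncation.}
The budgeted route consists of the first $T=\min\{L,T_\infty\}$ moves, which proves the claims about $T$ and $\widehat s_T$.
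An admissible step starts at a client that does not maximize $h$, so by \eqref{eq:ascent} it gains at least $\gamma-2\epsilon>0$.
If $L<T_\infty$, this gives $\Gamma_L\ge(\gamma-2\epsilon)L$.
Otherwise the route ends at a maximizer and gains at least as much as a longest admissible path from $s$, so $\Gamma_L\ge(\gamma-2\epsilon)H_\epsilon$.
\end{proof}

\end{document}
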